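# THE NUMBER OF SEPARATION ORACLE CALLS FOR SPARSE LINEAR FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask how many calls to a separation oracle are needed to find a nonzero vector in a full-dimensional cone $Ax\ge\mathbf 0$. Here $A$ is an unknown integer matrix with $n$ columns, entries of absolute value at most $M$, and at most $s$ nonzeros per row. For fixed $s$, cutting plane methods use $O(n^2\log 2M)$ calls. For $s=2$ and $M\ge2$ we give a deterministic algorithm with $O(n^{3/2}\sqrt{\log M}+n\log M)$ calls, and we prove that $\Omega(n^{4/3})$ calls are necessary if $M\ge n$. For $s=2$ and $3\le M\le n^{1/3}$, the number of calls is $nM$ up to logarithmic factors. For $s=3$, we prove that $\Omega(n^2/\log\log n)$ calls are necessary even if all entries are $0$ or $\pm1$. The lower bounds hold for randomized algorithms. Only oracle calls are counted.

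## 1. INTRODUCTION

In this paper, we study the effect of sparse rows on the oracle complexity of the problem

$$Ax\ge\mathbf 0,\qquad x\ne\mathbf 0. \tag{1.1}$$

Given $x$, the oracle either confirms that $Ax\ge\mathbf 0$ or returns a row $A_i$ with $A_ix<0$. As in Chubanov [3], the cone is assumed to be either full-dimensional or equal to $\{\mathbf 0\}$. The matrix is integral, has $n$ columns and between $1$ and $s$ nonzeros in each row, and its entries are at most $M$ in absolute value.

Let $Q(n,s,M)$ be the least number of calls with which a deterministic algorithm solves every such problem, for every oracle. Let $Q_{\rm r}(n,s,M)\le Q(n,s,M)$ be the corresponding number for randomized algorithms which must find a solution with probability at least $1/2$ whenever one exists.

The algorithm of [3] makes $O(n^3\log|\det X^*|^{-1})$ calls, where $X^*$ has maximum determinant among the matrices whose columns are solutions of norm at most one. Related rescaling algorithms are analyzed by Dadush, Végh, and Zambelli [4]. By Cramer's rule and Hadamard's inequality, a full-dimensional cone in our class contains a ball of radius $n^{-3/2}(M\sqrt s)^{-n}$ centered at a unit vector. Hence the cutting plane methods of Vaidya [14], Jiang, Lee, Song, and Wong [9], and Obozov and Gasnikov [13] need $O(n^2\log(sM))$ calls for $s\ge2$. In particular,

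$$Q(n,s,M)=O(n^2\log(sM)). \tag{1.2}$$

This estimate sees sparsity only through the norms of the rows. Moreover, two nonzeros per row already allow $\log|\det X^*|^{-1}=\Omega(n^2\log M)$; see Remark 2.1.

The classical lower bounds leave the sparse case open. The argument of Nemirovski and Yudin [12] gives $\Omega(n\log M)$. The quadratic lower bound of Maass and Turán [10] for learning halfspaces uses dense rows and counts the possible answers. For fixed $s$, counting cannot give more than $O(n\log(nM))$, because the possible rows divide $\mathbb R^n$ into only $(nM)^{O(n)}$ cells.

For systems given explicitly, two variables per inequality admit a strongly polynomial algorithm (Megiddo [11]), whereas every system can be rewritten with three. That rewriting introduces new variables for every row, so it says little about the oracle model. We show that two and three nonzeros nevertheless behave differently in this model. For all sufficiently large $n$, we prove the following.

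- For $M\ge2$, $Q(n,2,M)=O(n^{3/2}\sqrt{\log M}+n\log M)$. For $2\le M\le n$, also $Q(n,2,M)=O(nM\log n/\log M)$.
- For $M\ge n$, $Q_{\rm r}(n,2,M)=\Omega(n^{4/3}+n\log M)$. For $3\le M\le n^{1/3}$, $Q_{\rm r}(n,2,M)=\Omega(nM/\log^2M)$. In the latter range, the number of calls is therefore exponential in the binary size of an entry.
- For every fixed $s\ge3$, $Q_{\rm r}(n,s,1)=\Omega(n^2/\log^{(s-1)}n)$. If $M\ge\log^{(s-3)}n$, then (1.2) is tight up to a factor depending only on $s$.

Here $\log^{(i)}$ is the $i$ times iterated binary logarithm, and $\log^{(0)}n=n$.

We do not close the gap between the exponents $4/3$ and $3/2$, nor the iterated-logarithm gap for $M=1$. Our algorithm computes centroids, and we make no claim about its running time. It concerns homogeneous systems; a right-hand side would count as a third nonzero.

The algorithm combines the center of gravity method, based on Grünbaum's inequality [7], with an argument which counts pairs of variables joined by short chains of inequalities. It uses the doubling of variables of Edelsbrunner, Rote, and Welzl [5] and, for small $M$, a replacement of weights in the spirit of Frank and Tardos [6].

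The lower bounds start from string guessing, as in Braun, Guzmán, and Pokutta [2]. They also use Angluin's idea [1] that every admissible query may have a reply which excludes very few candidates. For abstract concept classes, these two obstacles are known to multiply in some cases; see Hanneke, Livni, and Moran [8]. Our task is to multiply them, repeatedly, within sparse linear systems.

## 2. ALGORITHM

By a *fraction* we mean a number $i/j$ with $i,j\in\{1,\dots,M\}$. The number of primes up to $M$ is denoted by $\pi(M)$. By Chebyshev's theorem, $\pi(M)=\Theta(M/\log M)$.

For positive variables, an inequality $x_b\le\gamma x_a$ becomes a difference constraint after taking logarithms. We therefore begin with a problem about graphs.

Let $H$ be an unknown loopless digraph on a set $V$ of $N\ge2$ vertices, with parallel arcs allowed. The lengths of its arcs belong to a set $\Gamma\subset[-C,C]$, where $C\ge1$. For an integer $k\ge1$ and a number $\tau\in(0,1]$, we assume:

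- (A1) No simple cycle of $H$ has length zero.
- (A2) Any two sums of at most $k$ elements of $\Gamma$ are equal or differ by at least $\tau$. Repetitions and the empty sum are allowed.

A vector $y\in[-\infty,\infty)^V$ *violates* an arc $(a,b)$ of length $c$ if $y_b>y_a+c$. The algorithm proposes vectors and receives arcs of $H$ which they violate. The arcs received so far are called *known*.

Fix $v_0\in V$. A vertex is *dead* if it can be reached along known arcs from $v_0$ or from a known cycle of negative length. Let $L$ be the set of the other vertices. No known arc enters $L$ from outside.

For $u,v\in L$, let $d(u,v)$ be the length of a shortest known path from $u$ to $v$, possibly $+\infty$, and put

$$\rho(u,v)=d(u,v)+d(v,u).$$

The function $\rho$ is nonnegative and satisfies the triangle inequality. Neither $d$ nor $\rho$ increases in the course of the algorithm. Let

$$\theta=\frac{\tau}{100N},\qquad \delta=\frac{\theta}{10N^2},\qquad \Lambda=8N^2C,$$

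$$P=\{z\in[0,\Lambda]^L:\ z_b\le z_a+c+\delta\ \text{ for each known arc }(a,b)\text{ of length }c\text{ within }L\}.$$

**Algorithm 2.1.**

Input: $V$, $v_0$, $C$, and $\tau$;
Output: A sequence of vectors $y$, continued as long as violated arcs are received.

0. Let no arc be known, and let $R:=\emptyset$. The elements of $R$ are called *roots*.
1. While some $u\in L$ satisfies $\rho(u,v)\le\theta$ for some $v\in L\setminus\{u\}$, and $\rho(u,r)>2\theta$ for all $r\in R\cap L$, add $u$ to $R$.
2. Let $p$ be the centroid of $P$. Put $\kappa_u=0$ for $u\in R$ and $\kappa_u=3\theta$ otherwise. Propose the vector
$$y_v=\min_{u\in L}\,\bigl(p_u+\kappa_u+d(u,v)\bigr)\quad(v\in L),\qquad y_v=-\infty\quad(v\notin L).$$
3. If a violated arc is received, add it to the known arcs, update $L$, and go to Step 1.

If $L$ is empty, no arc is violated and the algorithm ends. Otherwise, summing the inequalities of $P$ along a shortest path gives

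$$p_v\le p_u+d(u,v)+N\delta. \tag{2.1}$$

Consequently, for $u,v\in L$,

$$p_v-N\delta\le y_v\le p_v+3\theta,\qquad y_v-y_u\le d(u,v). \tag{2.2}$$

Let $\Phi=\operatorname{vol}(P)/\delta^{|L|}$. An iteration in which no vertex dies does not increase $\Phi$.

**Lemma 2.1.** *As long as $L$ is nonempty, the following statements hold.*

*(a) $\Phi\ge1$.*

*(b) An iteration in which some vertices die at most doubles $\Phi$.*

*(c) Suppose that no vertex dies and the new polytope satisfies $z_b-z_v\le p_b-p_v+\alpha$, where $0<10N\alpha\le\min\{1,\rho(v,b)\}$. Then $\Phi$ is multiplied by at most $3/4$.*

*Proof.* The vector $z^0_v=NC+\min_{u\in L}d(u,v)$ lies in $[1,NC]^L$ and violates no known arc within $L$. Hence $z^0+[0,\delta]^L\subseteq P$, which proves (a).

For (b), let $L'$ and $P'$ be the new set and polytope, and let $D=L\setminus L'$. The head of the new arc belongs to $D$, so $P'$ is defined by old arcs.

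The restriction of $z^0+(\Lambda-NC)\mathbf 1$ to $L'$ is a point of $P'$ with all coordinates at least $\Lambda/2$. Contract $P'$ towards this point by the factor $1-1/(2N)$. The resulting set $P''\subseteq P'$ has at least half the volume of $P'$, and the coordinates of its points are at least $2NC$. Since no known arc goes from $D$ to $L'$,

$$P''\times\bigl(z^0_D+[0,\delta]^D\bigr)\subseteq P.$$

This proves (b).

For (c), let $0\le\beta\le\min\{1,\ d(v,b)-z^0_b+z^0_v\}$. The vector

$$z_u=\min\{z^0_u,\ z^0_v-\beta+d(v,u)\}$$

violates no known arc within $L$ and lies between $z^0-\mathbf 1$ and $z^0$. So it belongs to $P$. It satisfies $z_b-z_v=z^0_b-z^0_v+\beta$. Exchanging $v$ and $b$, we see that the range of $z_b-z_v$ on $P$ has length $w\ge\min\{1,\rho(v,b)\}$.

For each section $z_b-z_v=\text{const}$, the polytope contains the two cones over this section whose apexes minimize and maximize $z_b-z_v$. Thus the density of $z_b-z_v$ under the uniform distribution on $P$ is at most $N/w$. By Grünbaum's inequality [7], a halfspace with $p$ on its boundary contains at most a fraction $1-1/e$ of the volume. The remaining fraction is therefore at most $1-1/e+N\alpha/w<3/4$. ∎

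**Lemma 2.2.** *At most $N/k$ roots are ever chosen.*

*Proof.* When $u$ becomes a root, it lies on a nonempty known closed walk of length at most $\theta$. Let $B_u$ be the vertex set of this walk. Then $\rho(u,v)\le\theta$ for all $v\in B_u$.

The walk decomposes into simple cycles. Their lengths are positive by (A1), since their vertices belong to $L$. Hence these lengths lie in $(0,\tau)$, and (A2) implies that each cycle has more than $k$ arcs. So $|B_u|>k$.

Suppose that $B_u$ meets $B_r$ for an earlier root $r$. Then $r\in L$, because a vertex of $L$ is reachable from it, and $\rho(u,r)\le2\theta$. This contradicts Step 1. So the sets $B_u$ are disjoint. ∎

**Lemma 2.3.** *Algorithm 2.1 receives $O\bigl(N\log(NC/\tau)+N^2/k\bigr)$ arcs.*

*Proof.* Vertices die in at most $N$ iterations. Consider any other iteration, and let $(a,b)$, of length $c$, be the arc received. Then $a,b\in L$. The symbols $d$ and $\rho$ refer to the moment before this arc is added.

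Let $u$ attain the minimum defining $y_a$, and let $\Pi$ be a shortest simple path from $u$ to $a$. Then $y_u=p_u+\kappa_u$, and $y_a=y_v+d(v,a)$ for every $v$ on $\Pi$. Put $\ell_v=d(v,a)+c$. Since the arc is violated,

$$\ell_v<y_b-y_v\le d(v,b)\qquad(v\in\Pi). \tag{2.3}$$

In particular, $b\notin\Pi$, as otherwise the new arc would close a negative cycle. The new polytope satisfies

$$z_b-z_v\le\ell_v+N\delta\qquad(v\in\Pi). \tag{2.4}$$

*Case 1: $u\notin R$.* If some root $r\in L$ satisfied $\rho(u,r)\le2\theta$, then (2.1) would give

$$y_u\le p_r+d(r,u)\le p_u+2\theta+N\delta<p_u+3\theta=y_u.$$

So there is no such root, and Step 1 ensures that $\rho(u,b)>\theta$. By (2.2) and (2.3), $\ell_u<p_b-p_u$. In view of (2.4), Lemma 2.1(c) applies with $v=u$ and $\alpha=N\delta$.

*Case 2: $u\in R$ and $\rho(v,b)\ge\tau/2$ for some $v\in\Pi$.* By (2.2) and (2.3), $\ell_v+N\delta\le p_b-p_v+5\theta$. Lemma 2.1(c) applies with $\alpha=5\theta$.

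*Case 3: $u\in R$ and $\rho(v,b)<\tau/2$ for all $v\in\Pi$.* We *mark* the pairs $(v,b)$ for the last $k$ vertices $v$ of $\Pi$, or for all its vertices if there are fewer. For a marked pair, $\ell_v$ is the length of a path from $v$ to $b$ with at most $k$ arcs. This path is known from now on.

We claim that no pair is marked twice. Suppose that $(v,b)$ was marked earlier, with a path of length $\ell'$. Inequality (2.3) and the condition of Case 3 at that time, together with the monotonicity of $d$, give

$$\ell'+d(b,v)<\tau/2.$$

At present, $\ell_v<d(v,b)\le\ell'$. Also, $\ell_v+d(b,v)\ge0$, because no vertex dies. Thus $0<\ell'-\ell_v<\tau/2$, which contradicts (A2).

Each iteration of Case 3 marks either $k$ pairs or a pair whose first vertex is a root. By Lemma 2.2, there are at most $2N^2/k$ such iterations.

Initially $\Phi\le(\Lambda/\delta)^N$. By Lemma 2.1, Cases 1 and 2 occur at most $N\log_{4/3}(2\Lambda/\delta)$ times. Finally, $\Lambda/\delta=8000N^5C/\tau$. ∎

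**Theorem 2.1.** *For $M\ge2$,*

$$Q(n,2,M)=O\bigl(n^{3/2}\sqrt{\log M}+n\log M\bigr).$$

*For $2\le M\le n$, also $Q(n,2,M)=O(nM\log n/\log M)$. In both cases the coordinates of the queries are rational numbers of size $O(n\log M)$.*

*Proof.* Let $V=\{\pm1,\dots,\pm n\}$ and $N=2n$, and write $x_{-i}=-x_i$. Each row of the system can be written as $x_b\le\gamma x_a$, with $a\ne b$ in $V$ and a fraction $\gamma$. For a row $x_a\ge0$ we take $b=-a$ and $\gamma=1$. The same row can also be written as $x_{-a}\le\gamma^{-1}x_{-b}$. Let $H$ contain both corresponding arcs: $(a,b)$ with *gain* $\gamma$, and $(-b,-a)$ with gain $\gamma^{-1}$.

An arc of gain $\gamma$ gets a length $c(\gamma)$, to be chosen so that

$$\sum_i c(\gamma_i)\ \text{ and }\ \ln\prod_i\gamma_i\ \text{ have the same sign, for any list of at most $N$ fractions.} \tag{2.5}$$

Assume that the cone is full-dimensional, and choose $w$ with $Aw>\mathbf 0$ and $w_1\ne0$. Every arc satisfies $w_b<\gamma w_a$. So the product of the gains along a cycle is never $1$, and (A1) holds. If this product is less than $1$, then $w_v<0$ on the cycle and at every vertex reachable from it.

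We turn a proposal $y$ of Algorithm 2.1 into a query as follows. Consider all possible arcs within $L$, with any fraction as gain, which $y$ does not violate. By (2.5), they contain no cycle with product less than $1$. For $v\in L$, let $\xi_v$ be the least product of gains along a path of such arcs ending at $v$; the empty path has product $1$. Put $\xi_v=0$ for $v\notin L$. Then every arc not violated by $y$ satisfies $\xi_b\le\gamma\xi_a$. We query the vector

$$x_i=\xi_i-\xi_{-i},$$

whose coordinates have the stated size.

If $y$ violates neither arc of a row, then $\xi_b\le\gamma\xi_a$ and $\gamma\xi_{-a}\le\xi_{-b}$, so $x$ satisfies the row. Hence a row returned by the oracle supplies an arc for Step 3. The run ends with $Ax\ge\mathbf 0$.

We make two runs, with $v_0=1$ and $v_0=-1$. In the run with $w_{v_0}<0$, every dead vertex has $w_v<0$. Thus $-v_0$ remains in $L$, and the final query has $x_1\ne0$. If neither run finds a solution within the bound of Lemma 2.3, we conclude that (1.1) is infeasible.

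For the first estimate, take $c(\gamma)=\ln\gamma$ and $C=1+\ln M$. The quotient of two products of at most $k$ fractions is a quotient of two positive integers not exceeding $M^{2k}$. So (A2) holds with $\tau=M^{-2k}$. Lemma 2.3 gives

$$O(n\log n+nk\log M+n^2/k)$$

calls. Choose $k=\lceil\sqrt{n/\log M}\rceil$.

For the second estimate, let $r=\pi(M)$. For a product $\gamma$ of at most $N$ fractions, let $\nu(\gamma)\in\mathbb Z^r$ be its vector of prime exponents. Then $\|\nu(\gamma)\|_1\le E:=2N\log M$. Consider the system

$$\nu(\gamma)^T\omega\ge1\quad\text{for all such products }\gamma>1.$$

A large multiple of the vector of logarithms of the primes satisfies it. The system includes $\omega\ge\mathbf 1$, so it has a vertex solution. Multiplying this solution by the absolute value of the determinant of a basis, we obtain an integer solution with entries at most $rE^{r-1}$.

Put $c(\gamma)=\nu(\gamma)^T\omega$. Then (2.5) holds, and we can take $C=rE^r$, $\tau=1$, and $k=N$. For $M\le n$, Lemma 2.3 gives $O(nr\log n)$ calls. ∎

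**Remark 2.1.** *Theorem 2.1 does not come from a better estimate of $\det X^*$.* Let $n$ be large and $M\ge n^2$. Products of $n$ integers from $\{1,\dots,M\}$ take at least $\binom{\pi(M)+n}{n}\ge M^{n/3}$ values, and their logarithms lie in $[0,n\ln M]$. Hence there are fractions with $\gamma_1\cdots\gamma_n=e^\var$, where $0<\varepsilon\le M^{-n/4}$.

The inequalities $x\ge\mathbf 0$ and $x_{i+1}\le\gamma_ix_i$, with indices modulo $n$, define a full-dimensional cone. Its points with $x_1=1$ agree coordinatewise up to a factor $e^\varepsilon$, so its unit vectors are within $4\varepsilon$ of one another. Subtracting the first column of $X^*$ from the others and applying Hadamard's inequality, we get $|\det X^*|\le(4\varepsilon)^{n-1}$.

## 3. LOWER BOUNDS

We first construct hard systems with real coefficients, and then express them by sparse integer rows.

A *game* with $m$ variables and *tolerance* $\eta\in(0,1]$ is a random pair $(\mathcal A,\mathcal O)$ with finitely many possible values, called instances. Every instance has the following properties.

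- $\mathcal A$ is a finite set of linear forms $f(\lambda,q)$ on $\mathbb R\times\mathbb R^m$. The negative coefficients of each form sum to at least $-1$.
- There is a *solution* $q\in[0,1]^m$, that is, a point with $f(1,q)\ge0$ for all $f\in\mathcal A$.
- Given $q\in\mathbb R^m$, the oracle $\mathcal O$ either accepts or returns a form $f\in\mathcal A$ with $f(1,q)<-\eta$.

The oracle may accept points which are not solutions. A solution is *strict* if all forms are positive at it. The game has *hardness* $h$ if every randomized algorithm, which may stop at any time, satisfies

$$\mathbb E[\text{number of calls}]\ \ge\ h\cdot\Pr[\text{some call is accepted}].$$

Every game has hardness $1$.

**Lemma 3.1.** *Suppose that each instance of a game of hardness $h$ is assigned a strictly feasible system with parameters $(n,s,M)$. Suppose that this system consists of fixed rows, common to all instances, and a row $A_f$ for each $f\in\mathcal A$, depending only on $f$. Let $\phi$ be a fixed map from the nonzero solutions of the fixed rows to $\mathbb R^m$ such that $f(1,\phi(x))<0$ implies $A_fx<0$. Then $Q_{\rm r}(n,s,M)\ge h/2-1$.*

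*Proof.* Define a separation oracle at $x\ne\mathbf 0$ as follows. It returns the first violated fixed row, if there is one. Otherwise, it returns $A_f$ if $\mathcal O$ returns $f$ at $\phi(x)$. If $\mathcal O$ accepts, it gives any correct answer.

Until the first acceptance, this oracle can be simulated with at most one call to $\mathcal O$ per query. If $x$ solves (1.1), then $\mathcal O$ must accept $\phi(x)$. Testing the output by one more call, we obtain an algorithm for the game which is accepted with probability at least $1/2$. ∎

We use two elementary games, each with $W$ variables. In the *bit game*, for each $i\le W$ one of the forms $-q_i$ and $q_i-\lambda$ is chosen uniformly and independently. The tolerance is $1/3$.

In the *digit game*, we choose independent uniform bits $\beta_{ib}$ for $i\le W$ and $b\le B$, and put $\alpha_{ib}=\sum_{l\le b}2\beta_{il}3^{-l}$. The forms belonging to the bit $\beta_{ib}$ are

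$$q_i-\alpha_{ib}\lambda,\qquad (\alpha_{ib}+3^{-b})\lambda-q_i.$$

They define nested intervals, so there is a strict solution in $(0,1)^W$. The tolerance is $3^{-B-1}$.

In both games, the oracle inspects the random choices in lexicographic order and returns the first form with value below $-\eta$. It accepts if there is none.

**Lemma 3.2.** *The bit game has hardness $W/2$, and the digit game has hardness $WB/2$.*

*Proof.* Given the preceding choices, the two outcomes of a choice confine $q_i$ to two intervals at distance greater than $2\eta$. Thus a choice inspected for the first time ends the current call with conditional probability at least $1/2$. The expected number of calls is therefore at least half the expected number of inspected choices. Acceptance requires that all choices be inspected. ∎

The main construction forces the algorithm to play a given game many times. In each round, a query must put substantial weight on one of many copies of the game. Only one hidden copy is genuine. Any other copy, once won, is merely declared to have small weight. It is then reused in the next round, at a scale where its old inequalities impose no restriction.

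Let a game with tolerance $\eta$ be given. Let $T\ge1$ and $g\ge\max\{16,2T\}$ be integers, and let $u_1,\dots,u_{T+1}$ be positive numbers with

$$u_1\le\frac18,\qquad u_{t+1}\le\frac{\eta}{4g}\,u_t. \tag{3.1}$$

Choose a uniformly random sequence of distinct indices $j_1,\dots,j_T$ from $\{1,\dots,g\}$, and put $J_t=\{1,\dots,g\}\setminus\{j_1,\dots,j_{t-1}\}$. Independently, choose an instance $(\mathcal A_{tj},\mathcal O_{tj})$ of the given game for every $t\le T$ and $j\le g$.

The *composite game* has variables $(\lambda_j,q_j)\in\mathbb R\times\mathbb R^m$ for $j=1,\dots,g$. Its homogenizing variable is denoted by $\lambda_0$. Its forms are

$$\sum_{j=1}^g\lambda_j-(u_1+\dots+u_T)\lambda_0, \tag{3.2}$$

$$u_t\lambda_0-\lambda_j\qquad(t\le T+1,\ j\in J_t), \tag{3.3}$$

$$f(\lambda_j,q_j)+u_{t+1}\lambda_0\qquad(t\le T,\ j\in J_t,\ f\in\mathcal A_{tj}). \tag{3.4}$$

Put $\eta'=u_{T+1}/g$. The oracle returns (3.2) if its value at $\lambda_0=1$ is below $-\eta'$. Otherwise it performs the following *round* for $t=1,\dots,T$.

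1. If some form (3.3) with index $t$ is below $-\eta'$, return the first such form.
2. Let $j$ be the first index maximizing $\lambda_j$ over $J_t$. Call $\mathcal O_{tj}$ at $q_j/\lambda_j$. If it returns $f$, return the corresponding form (3.4).
3. If $j\ne j_t$, return $u_{t+1}\lambda_0-\lambda_j$. Otherwise the query *passes* the round.

A query which passes all rounds is accepted.

**Lemma 3.3.** *If the given game has hardness $h$, then the composite is a game with tolerance $\eta'$ and hardness $Tgh/16$. Every instance has a strict solution with $\lambda_j>0$, $\mathbf 0\le q_j\le\lambda_j\mathbf 1$, and $\sum_{j\ge1}\lambda_j<1/6$.*

*Proof.* By (3.1), $\sum_tu_t<1/7$. So the condition on negative coefficients holds.

To construct a solution, put $\lambda_{j_t}=u_t-u_{T+1}/4$, and let $q_{j_t}/\lambda_{j_t}$ be a solution of $\mathcal A_{tj_t}$. For $j\in J_{T+1}$, put $\lambda_j=u_{T+1}/2$ and $q_j=\mathbf 0$. The forms (3.2) and (3.3) are positive, and $\sum_{j\ge1}\lambda_j<1/7+1/64<1/6$.

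A form (3.4) with $j=j_t$ is at least $u_{t+1}$. If $j\ne j_t$, then $j\in J_{t+1}$, and

$$f(\lambda_j,q_j)\ge-\lambda_j>-u_{t+1}.$$

So the solution is strict.

Next, suppose that a query reaches Step 2 of round $t$. It satisfies (3.2), and the inequalities $\lambda_{j_i}\le u_i$ for $i<t$, each up to $\eta'$. Hence

$$\sum_{j\in J_t}\lambda_j\ge u_t-t\eta'\ge u_t/2.$$

The selected index therefore has $\lambda_j\ge u_t/(2g)\ge2u_{t+1}/\eta$. It follows that a form returned in Step 2 or 3 has value at most $-u_{t+1}<-\eta'$.

It remains to prove the hardness. We may assume that $h\ge1$. Let $N_t$ be the number of calls reaching Step 2 of round $t$, up to and including the first call which passes this round, if there is one. We claim that

$$\mathbb EN_t\ge\frac{gh}{8}\Pr[\text{round $t$ is passed}]. \tag{3.5}$$

Fix the coins of the algorithm and the random data of the rounds before $t$. Put $\mu=|J_t|>g/2$. Consider a *fictitious run*, in which Step 3 of round $t$ always returns $u_{t+1}\lambda_0-\lambda_j$. Say that $j$ is *won* when $\mathcal O_{tj}$ first accepts, and stop the run if all $\mu$ indices are won. Let $X$ be the number of indices won.

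This run is independent of $j_t$, and it coincides with the real run until $j_t$ is won. So round $t$ is passed with probability $\mathbb EX/\mu$.

Truncate the fictitious run when $\lceil\mu/2\rceil$ indices have been won. Let $N'$ be the number of its calls to the oracles $\mathcal O_{tj}$. When the other instances are fixed, the truncated run is an algorithm for the instance $(t,j)$. Applying the hardness of the given game to each $j$ and summing, we get

$$\mathbb EN'\ge h\,\mathbb E\min\{X,\lceil\mu/2\rceil\}\ge\frac h2\,\mathbb EX.$$

Given the fictitious run, with probability at least $1/2$ the index $j_t$ is not among the first $\lceil\mu/2\rceil-1$ indices won. In that case $N_t\ge N'$. Hence $\mathbb EN_t\ge(h/4)\,\mathbb EX$, and (3.5) follows.

Every call counted by $N_t$, apart from the one which passes, ends in round $t$. An accepted call passes every round. So the expected total number of calls is at least

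$$T\Bigl(\frac{gh}{8}-1\Bigr)\Pr[\text{acceptance}]\ge\frac{Tgh}{16}\Pr[\text{acceptance}].$$

This completes the proof. ∎

**Theorem 3.1.** *Let $n$ be sufficiently large. If $M\ge n$, then*

$$Q_{\rm r}(n,2,M)=\Omega(n^{4/3}+n\log M).$$

*If $3\le M\le n^{1/3}$, then $Q_{\rm r}(n,2,M)=\Omega(nM/\log^2M)$.*

*Proof.* First take the digit game with $W=n-1$ and $B=\lfloor\log_3M\rfloor$. Multiply its forms by $3^B$ and add the fixed rows $-\lambda\le q_i\le\lambda$. Lemma 3.1, with $\phi=q/\lambda$, gives

$$Q_{\rm r}(n,2,M)=\Omega(n\log M)\qquad(M\ge3). \tag{3.6}$$

Now let integers $T\ge8$ and $k\ge1$ satisfy

$$20T^2k\le n,\qquad \binom{\pi(M)+k}{k}\ge32k\,(24T)^T\ln M. \tag{3.7}$$

We show that $Q_{\rm r}(n,2,M)\ge nT/128-1$.

The logarithms of the products of $k$ integers from $\{1,\dots,M\}$ form a subset of $[0,k\ln M]$ with at least $\binom{\pi(M)+k}{k}$ elements. By the pigeonhole principle, it has a subset $\Sigma_1$ of diameter at most $1/8$ with at least $2(24T)^T$ elements. Given $\Sigma_t$, divide its convex hull into $24T$ equal intervals, and let $\Sigma_{t+1}$ be its part in the most populated one.

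The set $\Sigma_{T+1}$ has at least two elements. So the diameters $u_t$ of the sets $\Sigma_t$ satisfy (3.1) with $g=2T$ and $\eta=1/3$. Moreover, each of the numbers $e^{\pm u_t}$ is a product of $k$ fractions.

Form the composite of the bit game with $W=\lfloor n/(2g)\rfloor$. Its hardness is $TgW/32\ge nT/128$. Introduce *main variables* $x_0,\dots,x_g$ and $x_{ji}$, for $1\le j\le g$ and $1\le i\le W$. Define $\phi$ by

$$\lambda_j=\ln(x_{j-1}/x_j),\qquad q_{ji}=\ln(x_{ji}/x_j).$$

At $\lambda_0=1$, nonnegativity of the forms (3.2), (3.3), and the two kinds of forms (3.4) becomes

$$e^{u_1+\dots+u_T}x_g\le x_0,\qquad x_{j-1}\le e^{u_t}x_j,\qquad x_{ji}\le e^{u_{t+1}}x_j,\qquad e^{-u_{t+1}}x_{j-1}\le x_{ji}. \tag{3.8}$$

For each product $\gamma_1\cdots\gamma_lx_j$ which can occur on a right-hand side in (3.8), introduce a chain of new variables with the fixed rows

$$z_1\le\gamma_1x_j,\qquad z_2\le\gamma_2z_1,\quad\dots,\quad z_l\le\gamma_lz_{l-1},$$

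and replace the product by $z_l$. For a product on a left-hand side, do the same with the inequalities of the chain reversed. This defines the rows $A_f$. Under the fixed rows, each of them implies the inequality of (3.8) which it replaces.

The chains contain at most $k\bigl(g(T+1)+gT+T\bigr)\le5T^2k\le n/4$ variables, and there are at most $3n/4$ main variables. Add dummy variables to reach $n$. For each dummy variable, last variable of a chain, or main variable other than $x_0$, say $\xi$, add the fixed rows

$$\xi\le2x_0,\qquad x_0\le2\xi.$$

These imply $x_0\ge0$. If $x_0=0$, then both ends of every chain vanish, and so do all variables. Hence the main variables are positive at each nonzero solution of the fixed rows, and $\phi$ is defined there.

At the strict solution of Lemma 3.3, with $x_0=1$, the main variables lie in $[e^{-1/6},1]$ and the products in (3.8) lie in $(1/2,2)$. Giving the chain inequalities sufficiently small positive slacks, and setting the dummy variables to $1$, we obtain a strictly feasible point. Lemma 3.1 now yields $Q_{\rm r}(n,2,M)\ge nT/128-1$.

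For the first assertion, by (3.6) and monotonicity in $M$, it suffices to consider $M=n$. Take $k=T=\lfloor(n/20)^{1/3}\rfloor$. For large $n$, the binomial coefficient is at least $(\pi(n)/T)^T\ge n^{T/2}$, while $24T\le n^{2/5}$. So (3.7) holds.

For the second assertion, (3.6) allows us to assume that $M$ exceeds a sufficiently large constant. Take $k=\pi(M)$ and $T=\lfloor k/(2\log M)\rfloor$. The binomial coefficient is at least $2^k$, while $(24T)^T$ and $32k\ln M$ are both at most $2^{k/2}$. Also, $20T^2k\le M^3\le n$. So (3.7) holds with $T=\Omega(M/\log^2M)$. ∎

With two nonzeros per row, every copy of the game needs its own chains for every $u_t$. With three, all copies can share one variable representing $u_t\lambda_0$. This also allows us to apply Lemma 3.3 repeatedly.

Put $K=\max\{M,2\}$, and fix a positive integer $D\le M$. A *program* is a list of linear forms $z_1,z_2,\dots$ which begins with $\lambda,q_1,\dots,q_m$. Each later entry is $z_i\pm z_j$ with $i\ne j$, or $z_i/K$, formed from earlier entries.

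A game has *type* $(S,\sigma)$ if its tolerance is at least $K^{-S}$ and there is one program with at most $S$ entries with the following property: every form of every instance is a combination of at most $\sigma$ entries, with coefficients in $D^{-1}\mathbb Z\cap[-1,1]$.

**Lemma 3.4.** *Let a game have type $(S,\sigma)$, with $\sigma\ge1$, and hardness $h$. If $128S\le S'\le K^S$, then some composite of it has type $(S',\sigma+1)$ and hardness $h\,(S'/S)^2/2048$.*

*Proof.* Let $g$ be the largest even integer not exceeding $S'/(4S)$. Then $g\ge32$, $g\ge S'/(8S)$, and $4g\le K^S$. So (3.1) holds with $T=g/2$ and $u_t=K^{-2St}$. The hardness is $g^2h/32$, and the tolerance is at least $K^{-gS-3S}\ge K^{-S'}$.

The new program consists of $\lambda_0$, of $g$ copies of the old program, of the forms $K^{-i}\lambda_0$ for $1\le i\le2S(T+1)$, and of $g+T-1$ partial sums which produce (3.2). It has at most $4gS\le S'$ entries. The forms (3.2), (3.3), and (3.4) use one, two, and at most $\sigma+1$ entries, respectively. ∎

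**Lemma 3.5.** *If a composite game of hardness $h$ has type $(S,s)$, where $s\ge3$, then $Q_{\rm r}(n,s,M)\ge h/2-1$ for every $n\ge4S$.*

*Proof.* We use the variables $\lambda,q_1,\dots,q_m$, and for these entries of the program we write $z^-=z^+=z$. For every later entry $z$, introduce variables $z^-,z^+$ and the fixed row $z^+-z^-\le\lambda$. Add the following fixed rows:

$$
\begin{aligned}
z=z_i+z_j:&\qquad z^-\le z_i^-+z_j^-,\qquad z^+\ge z_i^++z_j^+;\\
z=z_i-z_j:&\qquad z^-\le z_i^--z_j^+,\qquad z^+\ge z_i^+-z_j^-;\\
z=z_i/K:&\qquad z^-\le\zeta^-,\quad (K-1)z^-+\zeta^-\le z_i^-,\quad z^+\ge\zeta^+,\quad (K-1)z^++\zeta^+\ge z_i^+.
\end{aligned}
$$

Here $\zeta^-,\zeta^+$ are two further variables belonging to $z$. So far there are at most $4S$ variables. Add dummy variables to reach $n$. For every dummy variable and every $q_i$, say $\xi$, add the fixed rows $-\lambda\le\xi\le\lambda$.

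By induction, the fixed rows imply $z^-\le z(\lambda,q)\le z^+$. They also imply $\lambda\ge0$, and if $\lambda=0$, they force all variables to vanish. So we can take $\phi=q/\lambda$.

For each form $f$, fix a representation $f=\sum_i\alpha_iz_i$ as in the definition of type. Obtain $A_f$ from $Df$ by replacing $z_i$ with $z_i^-$ if $\alpha_i>0$, and with $z_i^+$ if $\alpha_i<0$. Under the fixed rows, the value of $A_f$ is at most $Df(\lambda,q)$. All rows have at most $s$ nonzeros, and their entries are integers of absolute value at most $M$.

Finally, take the strict solution of Lemma 3.3 with $\lambda=1$, and set the dummy variables to zero. Put $z^\pm=z(1,q)\pm\varepsilon_z$ and $\zeta^\pm=z(1,q)\pm\varepsilon_z/2$. If the positive numbers $\varepsilon_z$ triple from one entry to the next and are sufficiently small, then all rows hold strictly. Lemma 3.1 applies. ∎

**Theorem 3.2.** *Fix $s\ge3$, and let $n$ be sufficiently large. Then*

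$$Q_{\rm r}(n,s,1)=\Omega\left(\frac{n^2}{\log^{(s-1)}n}\right).$$

*If $M\ge\log^{(s-3)}n$, then both $Q_{\rm r}(n,s,M)$ and $Q(n,s,M)$ are $\Theta(n^2\log M)$. The constants depend only on $s$.*

*Proof.* Put $S_s=\lfloor n/4\rfloor$ and $S_{i-1}=\lceil\log S_i\rceil$ for $i=s,\dots,3$. For large $n$,

$$128S_{i-1}\le S_i\le K^{S_{i-1}}\quad(3\le i\le s),\qquad S_i\le2\log^{(s-i)}n\quad(2\le i\le s).$$

Let $M=D=1$. Begin with the game which has no variables and no forms and always accepts. Its tolerance and hardness are $1$. Write $S=S_2$ and $l=\lceil\log S\rceil$, and form the composite with

$$g=\lfloor S/8\rfloor,\qquad T=\lfloor S/(4l)\rfloor,\qquad u_t=2^{-lt}.$$

For large $S$, it has a program with at most $2g+T+l(T+1)\le S$ entries, and its tolerance is at least $2^{-l(T+2)}\ge2^{-S}$. So it has type $(S_2,2)$ and hardness $\Omega(S_2^2/\log S_2)$.

Applying Lemma 3.4 $s-2$ times, we obtain a composite game of type $(S_s,s)$ and hardness $\Omega(n^2/\log S_2)$. Lemma 3.5 proves the first assertion.

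Now let $M\ge\log^{(s-3)}n$. Put $B=\lfloor\log_3M\rfloor$ and $D=3^B$. The digit game with $W=1$ has tolerance at least $1/(3M)\ge K^{-2}$. So it has type $(2,2)$ and hardness $\Omega(\log M)$.

Since $256\le S_3\le2M\le K^2$, Lemma 3.4 gives a composite game of type $(S_3,3)$ and hardness $\Omega(S_3^2\log M)$. After $s-3$ further applications, we reach type $(S_s,s)$ and hardness $\Omega(n^2\log M)$. Lemma 3.5 and (1.2) complete the proof. ∎
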